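# A Short Solution of the Sorensen–Glowinski Minimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the theorem of Sorensen and Glowinski that reduces a quadratically constrained eigenvalue minimization problem to one scalar equation. The problem asks for the matrix nearest to a given real symmetric matrix $\mathbf B$ of order $n\ge2$ on the positive elliptic branch of $\sigma_2=1$.

The proof consists of completing a square and applying the triangle inequality and the intermediate value theorem. It places no condition on the trace of $\mathbf B$.

If $\mathbf B$ is not a multiple of the identity, the minimizer is unique and is a linear combination of $\mathbf B$ and $\mathbf I$. Apart from solving the scalar equation, it therefore costs $\mathcal O(n^2)$ operations rather than $\mathcal O(n^3)$. If $\mathbf B$ is a multiple of the identity, all minimizers are given explicitly.

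## 1 Introduction

### 1.1 Background

The $\sigma_2$ equation prescribes the second elementary symmetric function of the eigenvalues $\lambda_1,\dots,\lambda_n$ of a Hessian $\mathbf D^2\psi$:

$$\sum_{i<j}\lambda_i\lambda_j=f>0 .$$

For $n=2$ this is the Monge-Ampère equation. Least-squares methods for such equations alternate between a linear variational problem and a pointwise projection onto the matrices that satisfy the equation. See [1, 2] for the methods and [3] for a recent convergence analysis.

### 1.2 The minimization problem

Throughout, $n\ge2$, $\mathbf e=(1,\dots,1)^T$ and $\mathbf M=\mathbf e\mathbf e^T-\mathbf I$. For real symmetric matrices we write $\mathbf A:\mathbf X=\operatorname{trace}(\mathbf{AX})$ and $\|\mathbf X\|^2=\mathbf X:\mathbf X$. After scaling to $f=1$, the projection step takes the following form.

**Problem Qmin.** Given $\mathbf B=\mathbf B^T\in\mathbb R^{n\times n}$, minimize

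$$J(\mathbf X)=\|\mathbf X\|^2-2\,\mathbf B:\mathbf X$$

over the symmetric matrices $\mathbf X$ whose eigenvalue vector $\ell=(\lambda_1,\dots,\lambda_n)^T$ satisfies

$$\ell^T\mathbf M\ell=2,\qquad \mathbf M\ell\ge\mathbf 0 .$$

The main result of Sorensen and Glowinski [1, Section 2] is a construction of the solution. One diagonalizes $\mathbf B=\mathbf Q\operatorname{diag}(\mathbf b)\mathbf Q^T$, finds a root $\mu<1$ of a scalar *secular equation*, and solves $(\mathbf I+\mu\mathbf M)\ell=\mathbf b$ for a feasible $\ell$. Then $\mathbf Q\operatorname{diag}(\ell)\mathbf Q^T$ is a minimizer. They also show that no inequality constraint is active, and that every minimizer shares an orthonormal eigenbasis with $\mathbf B$. All of these statements are proved in Section 2, which uses no result from the references.

### 1.3 On earlier proofs

The argument in [1] treats eigenvalues and eigenvectors separately. For the eigenvalues it uses compactness, Lagrange multipliers and a Householder diagonalization of $\mathbf M$. For the eigenvectors it uses a computation with doubly stochastic matrices, followed by plane rotations and a block decomposition for the converse.

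The eigenvector part can be shortened by quoting the projection theorem for spectral sets [4, Theorem A.1]. That theorem rests on a trace inequality of von Neumann type, and the eigenvalue problem still has to be solved afterwards. For $n=2$, the recent paper [5] likewise diagonalizes first, and then compares the stationary points of a function of one variable.

Two other arguments are closer to the one given here. Bauschke, Lal and Wang [6] project onto the quadric $\|u\|^2-\|v\|^2=2$ by rescaling two orthogonal components, as we shall do. They prove existence, derive the multiplier equations, locate the multiplier, and differentiate to show that it is unique. In trust region theory [7, 8], global optimality is certified by completing the square in a Lagrangian with positive semidefinite Hessian. We borrow the idea of completing the square from there. Both arguments, however, concern an entire quadric. Problem Qmin allows only one sheet of a hyperboloid, and when $\operatorname{trace}\mathbf B<0$ it is the farther sheet.

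The simplification here comes from completing the square in the matrix variable itself, and observing that the trace is 1-Lipschitz on the feasible sheet. One inequality then gives optimality and uniqueness for either sign of the trace. There is no optimization over eigenvectors, no multiplier rule and no separate proof that a minimum exists.

## 2 Analysis and Solution of Problem Qmin

We begin by removing the eigenvalues from the constraints. This description of the feasible set is standard, and inequality (2.2) is a form of the classical reverse Cauchy–Schwarz inequality for a Lorentzian quadratic form.

**Lemma 2.1** *A symmetric matrix $\mathbf X$ is feasible if and only if*

$$\operatorname{trace}\mathbf X=\sqrt{2+\|\mathbf X\|^2}, \tag{2.1}$$

*and then every entry of $\mathbf M\ell$ is positive. Any two feasible matrices $\mathbf X,\mathbf A$ satisfy*

$$|\operatorname{trace}\mathbf X-\operatorname{trace}\mathbf A|\le\|\mathbf X-\mathbf A\|. \tag{2.2}$$

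**Proof:** Put $t=\operatorname{trace}\mathbf X$. Then $\ell^T\mathbf M\ell=t^2-\|\mathbf X\|^2$ and $(\mathbf M\ell)_i=t-\lambda_i$. The equality constraint gives $|t|>\|\mathbf X\|\ge|\lambda_i|$, so each $t-\lambda_i$ is nonzero and has the sign of $t$. This proves the first assertion. By (2.1), the two traces in (2.2) are the Euclidean lengths of the vectors $(\sqrt2,\mathbf X)$ and $(\sqrt2,\mathbf A)$, so (2.2) is the triangle inequality. ■

The next lemma identifies a minimizer.

**Lemma 2.2** *Let $\mathbf A$ be feasible with trace $s$, and suppose that*

$$\mathbf B=(1-\mu)\mathbf A+\mu s\,\mathbf I\quad\text{for some }\mu<1. \tag{2.3}$$

*Then $\mathbf A$ is the unique solution of Problem Qmin.*

**Proof:** Let $\mathbf X$ be feasible with trace $t$. Since $\|\mathbf X\|^2=t^2-2$,

$$J(\mathbf X)=(1-\mu)\bigl(\|\mathbf X\|^2-2\,\mathbf A:\mathbf X\bigr)+\mu\,(t^2-2-2st).$$

Subtracting the same identity for $\mathbf X=\mathbf A$ gives

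$$J(\mathbf X)-J(\mathbf A)=(1-\mu)\|\mathbf X-\mathbf A\|^2+\mu(t-s)^2\ \ge\ \min\{1,1-\mu\}\,\|\mathbf X-\mathbf A\|^2,$$

because $0\le(t-s)^2\le\|\mathbf X-\mathbf A\|^2$ by (2.2). ■

It remains to solve (2.3). Write $\mathbf X_0=\mathbf X-\frac1n(\operatorname{trace}\mathbf X)\mathbf I$ for the traceless part of $\mathbf X$. Since $\|\mathbf X\|^2=\|\mathbf X_0\|^2+\frac1n(\operatorname{trace}\mathbf X)^2$, condition (2.1) is equivalent to

$$\operatorname{trace}\mathbf X=\sqrt{\frac n{n-1}\bigl(2+\|\mathbf X_0\|^2\bigr)}. \tag{2.4}$$

Equation (2.3) requires $\mathbf A_0=\mathbf B_0/(1-\mu)$. By (2.4), the feasible matrix with this traceless part is

$$\mathbf A(\mu)=\frac{\mathbf B_0}{1-\mu}+\frac{s(\mu)}n\,\mathbf I,\qquad s(\mu)=\sqrt{\frac n{n-1}\left(2+\frac{\|\mathbf B_0\|^2}{(1-\mu)^2}\right)}. \tag{2.5}$$

For $\mathbf A=\mathbf A(\mu)$, the two sides of (2.3) have the same trace exactly when $\mu$ satisfies the secular equation

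$$\bigl(1+(n-1)\mu\bigr)\,s(\mu)=\operatorname{trace}\mathbf B. \tag{2.6}$$

**Theorem 2.3** *Let $\mathbf B$ be a real symmetric matrix of order $n\ge2$.*

*(a) If $\mu<1$ is a root of (2.6), then $\mathbf A(\mu)$ is the unique solution of Problem Qmin.*

*(b) If $\mathbf B$ is not a multiple of $\mathbf I$, then (2.6) has exactly one root $\mu<1$.*

*(c) If $\mathbf B=\beta\mathbf I$, then the solutions are exactly the feasible matrices of trace $\max\{\beta,s_0\}$, where $s_0=\sqrt{2n/(n-1)}$, and such matrices exist.*

**Proof:** (a) For $\mathbf A=\mathbf A(\mu)$, the two sides of (2.3) have the same traceless part and the same trace. Hence Lemma 2.2 applies.

(b) The left side of (2.6) is continuous for $\mu<1$. It tends to $-\infty$ as $\mu\to-\infty$ because $s(\mu)\ge s_0$, and to $+\infty$ as $\mu\uparrow1$ because $\mathbf B_0\ne\mathbf 0$. So a root exists. By (a), all roots below $1$ give the same matrix $\mathbf A(\mu)$, and its traceless part $\mathbf B_0/(1-\mu)$ determines $\mu$.

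(c) A feasible $\mathbf X$ of trace $t$ has $J(\mathbf X)=(t-\beta)^2-\beta^2-2$. By (2.4), $t$ ranges over exactly $[s_0,\infty)$. ■

This solves Problem Qmin for every $\mathbf B$.

**Recovering the eigenvalue form:** Put $\omega_1=n-1$, $\beta_1=\operatorname{trace}\mathbf B/\sqrt n$ and $\beta_2=\|\mathbf B_0\|$. For $\mu<1$, division by $s(\mu)$ turns (2.6) into

$$1+\mu\omega_1=\frac{(1-\mu)\,\beta_1\sqrt{\omega_1}}{\sqrt{2(1-\mu)^2+\beta_2^2}}. \tag{2.7}$$

This is equation (2.9) of [1], with the sign chosen by the rule given there. The following corollary contains the construction of [1] and the conclusions of its Lemmas 2.3 and 2.4.

**Corollary 2.4** *Let $\mathbf B=\mathbf Q\operatorname{diag}(\mathbf b)\mathbf Q^T$ with $\mathbf Q$ orthogonal.*

*(a) If $\mu<1$ solves (2.7), then the solution of Problem Qmin is $\mathbf Q\operatorname{diag}(\ell)\mathbf Q^T$ for a vector $\ell$ with $(\mathbf I+\mu\mathbf M)\ell=\mathbf b$. This system is nonsingular if $\operatorname{trace}\mathbf B\ne0$. The solution also minimizes $J$ over all $\mathbf W\operatorname{diag}(\ell)\mathbf W^T$ with $\mathbf W$ orthogonal.*

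*(b) Every orthogonal matrix that diagonalizes a solution also diagonalizes $\mathbf B$.*

**Proof:** (a) By (2.5), $\mathbf Q^T\mathbf A(\mu)\mathbf Q$ is a diagonal matrix $\operatorname{diag}(\ell)$. Equation (2.3) then reads

$$\mathbf b=(1-\mu)\ell+\mu\,\mathbf e\mathbf e^T\ell=(\mathbf I+\mu\mathbf M)\ell .$$

The matrix $\mathbf I+\mu\mathbf M$ acts as $1-\mu>0$ on $\mathbf e^\perp$ and as $1+\mu\omega_1$ on $\mathbf e$. The latter number has the sign of $\operatorname{trace}\mathbf B$, by (2.6). The last assertion holds because every $\mathbf W\operatorname{diag}(\ell)\mathbf W^T$ is feasible.

(b) This is trivial if $\mathbf B$ is a multiple of $\mathbf I$. Otherwise the unique solution satisfies (2.3). ■

**Comment:** The vector problem of minimizing $\ell^T\ell-2\mathbf b^T\ell$ under the same constraints is also covered, for arbitrary $\mathbf b$. Apply Theorem 2.3 to $\mathbf B=\operatorname{diag}(\mathbf b)$ and take the diagonal solutions, of which there is always at least one.

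## 3 Computational Consequences

The scalar equation depends on $\mathbf B$ only through $\operatorname{trace}\mathbf B$ and $\|\mathbf B_0\|$. Computing these two numbers and forming (2.5) takes $\mathcal O(n^2)$ operations, so the $\mathcal O(n^3)$ eigendecomposition in [1] can be omitted.

Formula (2.5) also applies when $\operatorname{trace}\mathbf B=0$. In that case $\mu=-1/(n-1)$ and $\mathbf I+\mu\mathbf M$ is singular. For example, $\mathbf B=\operatorname{diag}(\frac12,\frac12,-1)$ gives $\mu=-\frac12$, $s(\mu)=2$ and the solution $\operatorname{diag}(1,1,0)$.

The restriction $\mu<1$, which is also used in the proof of [1, Lemma 2.3], has to be enforced when solving (2.7). For $n=2$ and $\mathbf B=\operatorname{diag}(2,-2)-4\sqrt2\,\mathbf I$, we have $\beta_1=-8$ and $\beta_2^2=8$, so (2.7) has the additional root $\mu=3$. The corresponding vector $\ell=(-\sqrt2-1,\,-\sqrt2+1)^T$ satisfies the equality constraint but violates both inequalities.

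Finally, the separate case in Theorem 2.3(c) cannot be avoided. If $\mathbf B=\beta\mathbf I$ with $\beta>s_0$, then (2.4) shows that the solutions form the sphere

$$\operatorname{trace}\mathbf X=\beta,\qquad \|\mathbf X_0\|^2=\frac{n-1}{n}\beta^2-2 .$$

For every other $\mathbf B$ the solution is unique.
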